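\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\operatorname{E}}
\def\vol{\operatorname{vol}}
\def\bs{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}
\def\SEL{\hat\mu_{\rm SEL}}
\def\PEL{\hat\mu_{\rm PEL}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Sample Empirical Likelihood under Limited Overlap:}
\centerline{\large\bf One Moment per Calibration Constraint}

\bigskip
\hrule
{\small
\begin{quotation}
\noindent
Propensity scores can enter an empirical likelihood through the objective function, as in pseudo empirical likelihood (PEL), or through the constraints, as in sample empirical likelihood (SEL). We show that this choice changes the order of the risk when propensity scores can be close to zero. Let the inverse probability weights have tail index $\gamma$, and let $r_n$ be the rate of convergence. With $k$ continuous calibration variables, the SEL estimator makes an error of fixed size with probability of exact order $n^{1-\gamma}r_n^k$. For PEL this probability is at least of order $n^{1-\gamma}$, whatever the value of $k$. Each constraint therefore gives the standardized SEL estimator exactly one more bounded moment, even if the calibration variable is pure noise. When the weights have infinite variance, one constraint gives SEL the optimal order of mean squared error, which PEL misses by a power of $n$. The results allow the working models to be fitted on the same sample. We also obtain an explicit leading constant and the corresponding law for categorical calibration variables.

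\medskip\noindent
KEYWORDS \ Average treatment effect; heavy tails; large deviations; model calibration; pseudo empirical likelihood; sample empirical likelihood.
\end{quotation}
}
\hrule

\section{Introduction}

Many estimators of causal effects weight each subject by the inverse probability of the treatment received. When some of these probabilities are small, a single subject can determine the estimate. This situation is known as limited overlap. It can rule out estimation at the root-$n$ rate (Khan and Tamer, 2010), and inverse probability weighted estimators and their augmented versions then have stable limits with infinite variance (Ma and Wang, 2020; Heiler and Kazak, 2021). The established remedies trim, clip or shift the weights at a level that has to be selected (Ma and Wang, 2020; Gabbianelli et al., 2023; Hill and Chaudhuri, 2024; Dorn, 2025).

Survey sampling offers two ways of combining such weights with empirical likelihood. Pseudo empirical likelihood (PEL) puts them in the objective function (Chen and Sitter, 1999). Sample empirical likelihood (SEL) puts them in the constraints (Chen and Kim, 2014); see Zhao and Wu (2019) for a comparison. Huang, Wu and Zeng developed both for the average treatment effect (ATE), PEL in Huang et al.\ (2024a) and SEL in Huang et al.\ (2024b). Their theory keeps the propensity scores away from zero and one, and both estimators are then root-$n$ consistent.

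We ask whether the placement of the propensity scores matters once that assumption is dropped. It does. For SEL with propensity score weighted constraints, every continuous calibration variable multiplies the probability of a gross error by the estimator's own rate of convergence, and so adds exactly one moment. PEL gains nothing from the same constraints. When the weights have infinite variance, the ratio of the PEL mean squared error to the SEL mean squared error grows at least as a power of $n$. No trimming is involved, and the calibration variables need not predict the outcome.

Several earlier results point in this direction. Han (2014) argued that empirical likelihood weights resist extreme fitted probabilities. Kallus and Uehara (2019) proved boundedness and stability of a related estimator, and Karampatziakis et al.\ (2020) bounded the bias of another in terms of the maximum or the second moment of the weights. We know of no earlier work relating the tail of the estimator to the number of constraints. Our law resembles the theorem of Kinal (1980) that, under normality, two-stage least squares has as many moments as overidentifying restrictions. The proofs adapt the single large jump principle for heavy-tailed sums (Nagaev, 1979). Empirical likelihood is also known to degenerate under misspecified constraints (Schennach, 2007; Ghosh and Chaudhuri, 2019). Here the constraints are correctly specified.

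Section 2 introduces the setting and the two estimators. Section 3 gives the results for SEL, and Section 4 compares them with PEL. An example follows in Section 5 and some remarks in Section 6. The Appendix contains the regularity conditions and the proofs.

\section{Causal Inference with Limited Overlap}

Let $T$ be the treatment indicator, $x$ the covariates, and $Y^{(1)},Y^{(0)}\in[0,1]$ the potential outcomes. We assume that $(Y^{(1)},Y^{(0)})$ is independent of $T$ given $x$, and that the propensity score $\tau=P(T=1\mid x)$ lies in $(0,1)$. The data come from a random sample $\bs=\{1,\dots,n\}$, whose treated part $\bs_1$ has size $n_1$. Both methods estimate the two arms separately. We therefore write $Y=Y^{(1)}$ and study $\mu=\E(Y)$, returning to the ATE in Section 4.

Overlap is measured by an index $\gamma>1$ such that $P(T=1,\tau\le t)$ is of order $t^\gamma$ as $t\downarrow0$. The weight $T/\tau$ has finite variance if $\gamma>2$ and infinite variance if $\gamma<2$. We exclude $\gamma=2$ and put
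\[
\kappa=\min(\gamma,2),\qquad s_n=n^{-1/\kappa},\qquad r_n=\frac1{ns_n},\qquad q_0=\max(\gamma,2\gamma-2).
\]
Thus $r_n=n^{-1/2}$ if $\gamma>2$ and $r_n=n^{-(1-1/\gamma)}$ if $\gamma<2$. In both cases $r_n^{q_0}=n^{1-\gamma}$.

Let $\hat\tau_j\in(0,1)$ be fitted values from a correctly specified propensity score model. Let $\hat m_j\in\mathbb R^k$ be calibration variables with limit $m_j=m(x_j)$, where $k$ is fixed. They may be covariates, or fitted values from $k$ outcome models that need not be correct. Put $\hat u_j=\hat m_j-n^{-1}\sum_{l\in\bs}\hat m_l$ and $u=m-\E(m)$.

The SEL probabilities $\hat p_j$ maximize $\sum_{j\in\bs_1}\log p_j$ subject to
\begin{equation}\label{con}
\sum_{j\in\bs_1}p_j=1,\qquad \sum_{j\in\bs_1}p_j\hat u_j/\hat\tau_j=0 .
\end{equation}
The estimator is $\SEL=\mu(\hat p)$, where $\mu(p)$ solves $\sum_{\bs_1}p_j\{Y_j-\mu(p)\}/\hat\tau_j=0$. For $k=1$ this is the second estimator of Huang et al.\ (2024b). In terms of the Lagrange multiplier $\hat\lambda$,
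\begin{equation}\label{W}
\SEL=\frac{\sum_{\bs_1}W_jY_j}{\sum_{\bs_1}W_j},\qquad
W_j=\frac{n_1\hat p_j}{\hat\tau_j}=\frac1{\hat\tau_j+\hat\lambda^\top\hat u_j},\qquad
\sum_{\bs_1}W_j\hat u_j=0 .
\end{equation}
For a fixed cut-off $\chi\ge0$, the SEL ratio interval $\mathcal I(\chi)$ consists of the values $\mu(p)$ for which $p$ satisfies (\ref{con}) and $2\sum_{\bs_1}\log(\hat p_j/p_j)\le\chi$.

The PEL estimator is $\PEL=\sum_{\bs_1}\tilde p_jY_j$, where $\tilde p$ maximizes $\sum_{\bs_1}\hat\tau_j^{-1}\log p_j$ subject to $\sum_{\bs_1}p_j=1$ and $\sum_{\bs_1}p_j\hat u_j=0$. For $k=0$ both methods give the H\'ajek estimator. The two problems are feasible for the same samples. When they are infeasible, we set the estimators to $1/2$ and the interval to $\{1/2\}$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the error size $\eps$. We call a sequence of random variables $A_n\in[1,\infty]$ \emph{tame} if, for every $q>0$,
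\[
P(A_n=\infty)=O(n^{-q})\quad\text{and}\quad \E(A_n^q;A_n<\infty)=O(1).
\]

\section{Tail Probabilities of the SEL Estimator}

\subsection{The Largest SEL Weight}

The largest inverse probability weight is the reciprocal of the distance from zero to the set of fitted scores. The SEL weights have a similar description in $k+1$ dimensions. Let $\rho_n$ be the distance from the origin to the convex hull of the points $(\hat\tau_j,s_n\hat u_j)$, $j\in\bs_1$.

\begin{theorem}\label{hull}
Under the regularity conditions R1--R3 of Section 7.1, there is a tame sequence $A_n$ such that, whenever $A_n<\infty$, the SEL weights exist and
\[
\frac1{A_n\rho_n}\le\max_{j\in\bs_1}W_j\le\frac{A_n}{\rho_n},\qquad
|\SEL-\mu|\le A_n\Big(r_n+\frac1{n\rho_n}\Big).
\]
\end{theorem}

A small propensity score is therefore not enough to produce a large SEL weight. The subject must also have calibration variables close to the sample mean, or be offset by other subjects with small scores.

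\subsection{Continuous Calibration Variables}

The next conditions say that, among subjects with small scores, $u$ behaves like a vector with a bounded density that is positive at the origin.
\begin{description}
\item[C1.] $P(T=1,\tau\le t,u\in\mathcal K)\le Ct^\gamma\vol(\mathcal K)$ for all $t>0$ and all convex sets $\mathcal K=-\mathcal K$ in $\mathbb R^k$.
\item[C2.] For some $\eps_0>0$ and all $t,\delta\in(0,1]$,
\[
P(T=1,\tau\le t,\|u\|\le\delta,|Y-\mu|\ge\eps_0)\ge ct^\gamma\delta^k .
\]
\end{description}
We allow $k=0$, with volume equal to one. The following theorem is our main result.

\begin{theorem}\label{main}
Under R1--R3, C1 and C2, there are $c,C,\eps_1>0$, and for every $q>0$ a constant $C_q$, such that for all large $n$ and all $Cr_n\le\eps\le\eps_1$,
\[
c\,\frac{n^{1-\gamma}}{\eps^\gamma}\Big(\frac{r_n}\eps\Big)^k
\le P(|\SEL-\mu|>\eps)\le
C\,\frac{n^{1-\gamma}}{\eps^\gamma}\Big(\frac{r_n}\eps\Big)^k+C_q\Big(\frac{r_n}\eps\Big)^q .
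\]
The same bounds hold for $\sup\{|\mu'-\mu|:\mu'\in\mathcal I(\chi)\}$ in place of $|\SEL-\mu|$, with constants depending on $\chi$. The upper bounds do not need C2.
\end{theorem}

For fixed $\eps$ the probability is of exact order $n^{1-\gamma}r_n^k$. For $\gamma<2$ the theorem becomes
\[
P(|\SEL-\mu|>tr_n)\asymp t^{-(\gamma+k)}\qquad\text{uniformly for }C\le t\le\eps_1/r_n .
\]
Every limit in distribution of $(\SEL-\mu)/r_n$ then has tail index $\gamma+k$. For $k\ge1$ such a limit has finite variance and is not a stable law.

When $\gamma>2$ and the scores are known, the leading constant has a closed form. Let $\Sigma=\E(uu^\top/\tau)$ and $Z\sim N\{0,\Sigma-\E(uu^\top)\}$.

\begin{theorem}\label{exact}
Assume R1, R2 and C1 with $\gamma>2$, and let $\hat\tau_j=\tau_j$ and $\hat m_j=m_j$. Suppose there is a finite measure $\nu$ such that, for every bounded rectangle $\mathcal K$,
\[
t^{-\gamma}\delta^{-k}P(T=1,\tau\le t,u\in\delta\mathcal K,Y\in\cdot\,)\to\vol(\mathcal K)\,\nu
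\]
weakly as $t,\delta\downarrow0$. Then, for every fixed $\eps>0$,
\[
n^{\gamma-1+k/2}\,P(|\SEL-\mu|>\eps)\to H\int\Big(\frac{|y-\mu|}\eps-1\Big)_+^{\gamma+k}\nu(dy),
\]
where
\[
H=\frac{\pi^{k/2}\,\Gamma(\gamma+1)}{\Gamma(\gamma+1+k/2)}\,(\det\Sigma)^{1/2}\,
\E\Big\{\Big(1+\frac{Z^\top\Sigma^{-1}Z}4\Big)^{\gamma+k/2}\Big\}.
\]
\end{theorem}

\subsection{Categorical Calibration Variables}

If the constraints fix the proportions of several categories, no single subject is close to the sample mean. A gross error then requires a very small score in every category.

\begin{theorem}\label{cat}
Let $\hat m=m$ consist of the indicators of $k$ cells of a fixed partition of the covariate space into $k+1$ cells. Assume R1--R3, and that for some $\eps_0>0$, every cell $\mathcal C$ and all $t\in(0,1]$,
\[
P(T=1,\tau\le t,x\in\mathcal C,Y\ge\mu+\eps_0)\ge ct^\gamma .
\]
Then the bounds of Theorem \ref{main} hold with $n^{1-\gamma}\eps^{-\gamma}(r_n/\eps)^k$ replaced by $(n^{1-\gamma}\eps^{-\gamma})^{k+1}$.
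\end{theorem}

\section{Comparison with Pseudo Empirical Likelihood}

In the SEL objective every subject counts once, so it is cheap to shrink one large weight. In the PEL objective the cost of shrinking a weight is proportional to that weight, and large weights survive calibration.

\begin{theorem}\label{pel}
Under R1--R3, C1 and C2, $P(|\PEL-\mu|>\eps_0/4)\ge cn^{1-\gamma}$ for all large $n$.
\end{theorem}

Define the \emph{moment index} of an estimator $\hat\mu$ as the supremum of those $q$ for which $\E|(\hat\mu-\mu)/r_n|^q$ is bounded in $n$.

\begin{corollary}\label{mom}
Under the conditions of Theorem \ref{main}, the moment index is $q_0$ for the H\'ajek estimator, at most $q_0$ for $\PEL$, and exactly $q_0+k$ for $\SEL$. If also $\gamma<2$ and $k\ge1$, then
\[
\E(\SEL-\mu)^2\asymp r_n^2,\qquad
\frac{\E(\PEL-\mu)^2}{\E(\SEL-\mu)^2}\ge c\,n^{(\gamma-1)(2-\gamma)/\gamma},
\]
and no estimator has mean squared error $o(r_n^2)$ uniformly over the conditional laws of $Y\in[0,1]$ given $x$. Under the conditions of Theorem \ref{cat}, the moment index of $\SEL$ is $(k+1)q_0$.
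\end{corollary}

For the ATE, the arm with the poorer overlap determines the behaviour.

\begin{corollary}\label{ate}
Let the treated arm satisfy the conditions of Theorem \ref{main}. Let the control arm, described by $(1-T,1-\tau,Y^{(0)})$ and its own $k$ calibration variables, satisfy R1--R3 and C1 with an index $\gamma'\ge\gamma$. Then the bounds for point estimators in Theorems \ref{main} and \ref{pel} hold for the SEL and PEL estimators of the ATE.
\end{corollary}

\section{An Example}

We take the covariates and the propensity score model from the simulations of Huang et al.\ (2024b). There, $(x_1,x_2)$ is an invertible linear function of a standard normal $v_1$ and a Bernoulli $v_2$, and $x_3=v_3+0.3(x_1+x_2)$ with $v_3$ standard exponential. The three $v$'s are independent. If $-b<0$ is the coefficient of $x_3$, then $\tau=\operatorname{expit}(\xi-bv_3)$ with $\xi$ affine in $(v_1,v_2)$.

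We let the outcome be binary and, as in their scenario TF, omit $x_3$ from the working outcome model. Both models are fitted by logistic regression. Suppose that the limit of the outcome fit is $m=\operatorname{expit}(\beta_0+\beta_1v_1+\beta_2v_2)$ with $\beta_1\ne0$.

We have
\[
P(\tau\le t\mid v_1,v_2)=\min\big[1,\{e^{-\xi}t/(1-t)\}^{1/b}\big].
\]
With $\gamma=1+1/b$, the probability $P(T=1,\tau\le t\mid v_1,v_2)$ is therefore at most $Ct^\gamma(1+e^{-\xi/b})$. It is at least $ct^\gamma$ for $t\le1$ and bounded $\xi$. For small $\delta$ and each $v_2$, the event $|u|\le\delta$ restricts $v_1$ to an interval of length of order $\delta$ around a fixed point. For $b\ne1$ these facts give R1, R2, C1 and C2. The gradient of $m$ in $\beta$ is bounded, locally uniformly in $\beta$, because $\beta_1\neq0$. So R3 holds by Section 7.1.

For the original value $b=1/2$, a small fixed error has probability of order $n^{-5/2}$ under SEL and at least of order $n^{-2}$ under PEL. For $b=2$ the orders are $n^{-5/6}$ and $n^{-1/2}$. The mean squared error is then of order $n^{-2/3}$ for SEL and at least of order $n^{-1/2}$ for PEL.

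\section{Conclusions and Additional Remarks}

Calibration constraints are usually valued for the information they carry about the outcome. In SEL they also control the largest weights, and this second effect needs no such information. Suppose that R1 and R3 hold and that C2 holds with $k=0$. Then $k$ independent uniform random numbers, generated for each subject, satisfy R2, C1 and C2. Calibrating on them adds $k$ moments, and for $\gamma<2$ it improves the order of the mean squared error. We offer this as an explanation of the mechanism and not as a practical proposal.

Condition C2 describes the case in which small scores occur near the centre of the calibration variables. If instead $e^\top u\ge c$ for some unit vector $e$ whenever $\tau$ is small, then $\rho_n\ge cs_n$ with probability $1-O(n^{-q})$ for every $q$. Theorem \ref{hull} then leaves no polynomial tail. The first formulation of Huang et al.\ (2024b), which appends $\hat\tau_j$ to the calibration variables, is of this kind whenever it satisfies R1--R3.

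Our results assume bounded outcomes, bounded calibration variables and a correct propensity score model. They describe how far the ratio interval can reach, but not its coverage when $\gamma<2$. We have not examined numerically the sample size at which the difference between SEL and PEL becomes visible.

\section{Appendix}

We write $s=s_n$ and $r=r_n$, so that $nr=1/s$, $ns^\kappa=1$, $ns^\gamma\le1$ and $s\le n^{-1/2}\le r$. All statements are for large $n$.

\subsection{Regularity Conditions}

\begin{description}
\item[R1] The function $m$ is bounded. For some $\gamma>1$ with $\gamma\ne2$, we have $P(T=1,\tau\le t)\le Ct^\gamma$ for all $t>0$.
\item[R2] The matrix $\E(Tuu^\top)$ is positive definite. If $\gamma<2$, the smallest eigenvalue of $\E(Tuu^\top;\tau\le t)$ is at least $ct^\gamma$ for $0<t\le1$.
\item[R3] The fitting procedure is symmetric in the subjects. There are $\eta>0$ and a function $\Lambda(x)\ge1$, with all moments finite, that have the following property. For every $I\subset\bs$ with $|I|\le k+1$ there is a tame $B_I$, depending only on the subjects outside $I$, such that on $\Omega_n=\{\max_j\Lambda_j\le n^\eta\}$,
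\[
|\log(\hat\tau_j/\tau_j)|\le B_I\Lambda_jr,\qquad\|\hat m_j-m_j\|\le B_Ir\qquad(j\in\bs).
\]
\end{description}
Rescaling $m$ and $\hat m$ does not change the estimators, so we assume $\|u\|\le1$. Decreasing $\eta$, we assume $n^{5\eta}r\le1$. An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$. The complement of $\Omega_n$ is negligible.

Condition R3 is trivial for known scores. It also holds for logistic regressions fitted by maximum likelihood on the same sample. Suppose that $\tilde x=(1,x^\top)^\top$ has all moments and a nonsingular second moment matrix, and that the limiting coefficients are finite. Take $\Lambda=\|\tilde x\|$. By the Marcinkiewicz--Zygmund inequality, the subjects outside $I$ contribute at most $\sqrt n$ times a tame variable to the score at the limiting coefficients. On $\Omega_n$, those in $I$ contribute at most $Cn^\eta$.

Next apply Hoeffding's inequality to the subjects outside $I$ whose covariates lie in a large fixed ball. Off a negligible event, they alone make the smallest eigenvalue of the information matrix at least $cn$ on a fixed neighbourhood of the limit. By concavity, the error in the coefficients is at most $n^{-1/2}$ times a tame function of the subjects outside $I$. This gives the bound for $\hat\tau_j$, since $\log\operatorname{expit}$ is Lipschitz. It gives the bound for $\hat m_j$ if $\gamma<2$ and $\eta\le1/\gamma-1/2$. It does so for every $\gamma$ if the gradient of $m$ in its coefficients is bounded near the limit.

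\subsection{Separating the Extreme Subjects}

Put $h=(1,Y,u^\top)^\top$ and $\hat h_j=(1,Y_j,\hat u_j^\top)^\top$, and write $W_{\mathcal A}=\sum_{j\in\mathcal A}W_j$. The bounds in the next lemma hold whatever the values of the subjects in $I$. This will let us integrate over those subjects separately.

\begin{lemma}\label{key}
Assume R1--R3 and let $|I|\le k+1$. There is a tame $A=A_I$, depending only on the subjects outside $I$, such that the following hold on $\Omega_n\cap\{A<\infty\}$.
\begin{enumerate}
\item[(i)] For all $j$, $\tau_j/2\le\hat\tau_j\le2\tau_j$ and $\|\hat u_j-u_j\|\le\min(Ar,1)$. The SEL weights exist, and $\|\hat\lambda\|\le As$.
\item[(ii)] There is a set $\cE\subset\bs_1$ with $|\cE|\le A$ such that $\tau_j>8s$ and $W_j\le4/\tau_j$ for $j\in\bs_1\setminus\cE$, and
\begin{equation}\label{reg}
\Big\|\sum_{\bs_1\setminus\cE}W_j\hat h_j-n\E h\Big\|\le\frac As,\qquad\sum_{\bs_1\setminus\cE}W_j^2\le\frac A{s^2},
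\end{equation}
\begin{equation}\label{ext}
\Big\|\sum_{\cE}W_j\hat u_j\Big\|\le\frac As,\qquad\sum_{\cE}W_j\tau_j\le A .
\end{equation}
The bounds (\ref{reg}) also hold with $1/\hat\tau_j$ in place of $W_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(1) Construction of $A$.} Summing R1 over dyadic ranges of $\tau$ gives, for $t\le1$ and $0<p<\gamma$,
\begin{equation}\label{tails}
\E\{T\min(1,t/\tau)^2\}\le Ct^\kappa,\qquad\E\{T(t/\tau)^p;\tau\le t\}\le C_pt^\gamma .
\end{equation}
The case $p=1$ gives $P(\tau\le t)\le Ct^{\gamma-1}$. The sample mean of $m$ differs from $\E m$ by at most $n^{-1/2}$ times a tame function of the subjects outside $I$. After enlarging $B=B_I$, we may therefore assume $\|\hat u_j-u_j\|\le Br$. With all sums over $\bs_1\setminus I$, define
\[
U=\sum\min(1,s/\tau_j)^2,\qquad M=\frac1n\sum_{\tau_j>s}\frac{\min(\Lambda_j,n^\eta)}{\tau_j},
\]
\[
V=s\Big\|\sum_{\tau_j>s}\frac{h_j}{\tau_j}-n\E h\Big\|,\qquad G(b)=\sum u_ju_j^\top\min(1,bs/\tau_j)^2 .
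\]
Both $U$ and $M$ are sums of independent terms in $[0,1]$ with bounded total mean. The terms $sh_j/\tau_j$ in $V$ are bounded and have bounded total variance. By ignorability, the mean of their sum is within $CnsP(\tau\le s)+C\le C$ of $ns\E h$. So $U$, $M$ and $V$ have bounded moments of all orders. Including the subjects of $I$ changes each of them by at most a constant. Hence the tame variable $A_0=C+B+U+M+V$ also bounds their versions over all of $\bs_1$.

Let $1\le b\le n^\eta$. By R2, the smallest eigenvalue of $\E G(b)$ is at least $2c_1b^\kappa$ for some $c_1>0$; when $\gamma>2$, use $\min(1,bs/\tau)\ge bs$. Each entry of $G(b)$ has bounded terms and, by (\ref{tails}), variance at most $Cb^\kappa$. By Bernstein's inequality, the smallest eigenvalue of $G(b)$ is below $c_1b^\kappa$ with probability at most $C\exp(-cb^\kappa)$.

Let $a$ be the least power of two in $[1,n^\eta]$ such that $a^{\kappa-1}\ge C_1A_0^2$ and the smallest eigenvalue of $G(a)$ is at least $c_1a^\kappa$. Put $a=\infty$ if there is none. Here $C_1\ge1$ is a constant chosen below. For a power of two $b\le n^\eta$,
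\[
P(a>b)\le P(C_1A_0^2>b^{\kappa-1})+C\exp(-cb^\kappa),
\]
so $a$ is tame. We take $A=Ca^4$. When $a<\infty$ we have $B\le A_0\le a\le n^\eta$, and the first two bounds in (i) follow.

\emph{(2) Subjects with moderate scores.} Let $\cE=\{j\in\bs_1:\tau_j\le8as\}$. The definition of $U$ gives $|\cE|\le64a^2A_0\le64a^3$. Put $W_j(\lambda)=1/(\hat\tau_j+\lambda^\top\hat u_j)$. For $\|\lambda\|\le as$ and $j\notin\cE$ we have $|\lambda^\top\hat u_j|\le\tau_j/4$, and so
\[
0<W_j(\lambda)\le\frac4{\tau_j},\qquad
\Big|W_j(\lambda)-\frac1{\tau_j}\Big|\le\frac{8B\Lambda_jr}{\tau_j}+\frac{8as}{\tau_j^2}.
\]
The last expression sums to at most $8(A_0^2+aA_0)/s$. Replacing $h_j$ by $\hat h_j$ costs at most $4A_0^2/s$. The subjects with $s<\tau_j\le8as$ contribute at most $C|\cE|/s$ to the sum in $V$. This proves the first bound in (\ref{reg}), with right side $Ca^3/s$, for every $\|\lambda\|\le as$, including $\lambda=0$. The second follows from $W_j(\lambda)\le4/\tau_j$ and the definition of $U$. The same calculation at $\lambda=0$, over all treated subjects with $\tau_j>s$, gives
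\begin{equation}\label{score}
\Big\|\sum_{j\in\bs_1:\,\tau_j>s}\hat u_j/\hat\tau_j\Big\|\le CA_0^2/s .
\end{equation}

\emph{(3) The multiplier.} Let $\Psi(\lambda)=\sum_{\bs_1}\log(\hat\tau_j+\lambda^\top\hat u_j)$, with value $-\infty$ unless all the arguments are positive. Suppose that $\lambda=ase$ with $\|e\|=1$ and $\Psi(\lambda)>-\infty$. Put $y_j=\lambda^\top\hat u_j/\hat\tau_j>-1$, so that $\lambda^\top\nabla\Psi(\lambda)=\sum_{\bs_1}y_j/(1+y_j)$. At most $A_0$ terms have $\tau_j\le s$, and each is at most one. For the others we use
\[
\frac{y_j}{1+y_j}\le y_j-\frac12\min(1,y_j^2)
\]
and
\[
\min(1,y_j^2)\ge\frac{(e^\top\hat u_j)^2}4\min\Big(1,\frac{as}{\tau_j}\Big)^2
\ge\Big\{\frac{(e^\top u_j)^2}8-\frac{B^2r^2}4\Big\}\min\Big(1,\frac{as}{\tau_j}\Big)^2 .
\]
Since $B^2r^2a^2A_0\le1$, the bound on $G(a)$ and (\ref{score}) yield
\[
\lambda^\top\nabla\Psi(\lambda)\le CaA_0^2-c_1a^\kappa/16 ,
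\]
where $C$ does not depend on $C_1$. This is negative if $C_1$ is large. The maximum of $\Psi$ over $\|\lambda\|\le as$ is therefore attained at an interior stationary point $\hat\lambda$. It satisfies (\ref{W}) and $\sum_{\bs_1}W_j\hat\tau_j=n_1$, so it gives the unique SEL solution.

\emph{(4) The extreme subjects.} Since $\sum_{\bs_1}W_j\hat u_j=0$ and $\E u=0$, part (2) gives $\|\sum_\cE W_j\hat u_j\|\le Ca^3/s$. Finally,
\[
\sum_\cE W_j\tau_j\le2\sum_\cE W_j\hat\tau_j=2|\cE|-2\hat\lambda^\top\sum_\cE W_j\hat u_j\le Ca^4 .\qedhere
\]
\end{proof}

Let $\Delta=\sup\{|\mu'-\mu|:\mu'\in\mathcal I(\chi)\}$, which is at least $|\SEL-\mu|$. For every $I$, on the event of Lemma \ref{key},
\begin{equation}\label{Delta}
\Delta\le C(Ar+W_\cE/n).
\end{equation}
This is trivial if $Ar>1/2$. Otherwise take $p$ as in the definition of $\mathcal I(\chi)$ and put $\zeta_j=p_j/\hat p_j$. By (\ref{con}) and (\ref{W}), $\sum\zeta_j=n_1$, so $\sum(\zeta_j-1-\log\zeta_j)\le\chi/2$. Hence $c\le\zeta_j\le C$ and $\sum(\zeta_j-1)^2\le C$. Now
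\[
\mu(p)-\mu=\frac{\sum\zeta_jW_j(Y_j-\mu)}{\sum\zeta_jW_j}.
\]
By (\ref{reg}) the denominator is at least $cn$. By (\ref{reg}) and the Cauchy--Schwarz inequality, the numerator is at most $C(W_\cE+A/s)$ in absolute value. This proves (\ref{Delta}).

\subsection{Proof of Theorem \ref{hull}}

\begin{proof}
Apply Lemma \ref{key} with $I=\emptyset$. Averaging the points $(\hat\tau_j,s\hat u_j)$, $j\in\cE$, with weights $W_j$ and using (\ref{ext}) gives $W_\cE\rho_n\le3A$. For $j\notin\cE$ we have $\rho_n\le2\tau_j+2s\le3\tau_j$, so $W_j\le12/\rho_n$. Together with (\ref{Delta}), these give both upper bounds.

The linear function with coefficient vector $(1,\hat\lambda/s)$ has norm at most $2A$ and equals $1/W_j$ at the $j$th point. Its minimum over the hull is $\min_j1/W_j$, and this is at most $2A\rho_n$. Take $A_n=CA$ on $\Omega_n$ and $A_n=\infty$ elsewhere.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

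\begin{proof}
\emph{(1) The upper bound.} Let $r\le\eps\le1$. By (\ref{Delta}), there is $c_2>0$ such that, for every $I$, on $\Omega_n$,
\begin{equation}\label{imp}
A_I\le c_2\eps/r\ \text{ and }\ \Delta>\eps\quad\Longrightarrow\quad W_\cE\ge c_2n\eps,\quad\max_jW_j\ge c_2n\eps/A_I .
\end{equation}
At a cost of $C_q(r/\eps)^q$ in probability, we may assume that $\Omega_n$ holds, that $A_\emptyset\le c_2\eps/r$, and that every $A_{\{j\}}$ is finite.

Suppose that $\Delta>\eps$ and that subject 1 has the largest weight. By (\ref{imp}) with $I=\emptyset$, we have $W_1\ge c_2n\eps/A_\emptyset\ge1/s$. Now apply Lemma \ref{key} with $I=\{1\}$ and $A=A_{\{1\}}$. Then $1\in\cE$, because weights outside $\cE$ are below $1/(2s)$. Moreover $W_1\ge c_2n\eps/A$. This follows from (\ref{imp}) if $A\le c_2\eps/r$, and from $A\ge A_\emptyset$ otherwise.

By (\ref{ext}), $W_j\le A/\tau_j$ on $\cE$. By (\ref{ext}) and the maximality of $W_1$,
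\[
\Big\|\sum_\cE W_ju_j\Big\|\le A/s+A^2rW_1 .
\]
The members of $\cE$ with $\tau_j>s$ have total weight at most $A^2/s$. Solving for $u_1$, we obtain
\begin{equation}\label{target}
T_1=1,\qquad\tau_1\le\frac{CA^2}{n\eps},\qquad u_1\in CA^3\,\frac r\eps\,\cZ,
\end{equation}
where, with $\mathbb B$ the unit ball, $\cZ$ is the Minkowski sum
\[
\cZ=\mathbb B+\sum_{j\in\bs_1\setminus\{1\}:\,\tau_j\le s}\Big[-\frac s{\tau_j},\frac s{\tau_j}\Big]u_j .
\]
The set $\cZ$ is convex and symmetric, and $(A,\cZ)$ is independent of subject 1. By C1 and a union bound over the $n$ subjects, the probability that some subject satisfies its version of (\ref{target}) is at most
\begin{equation}\label{union}
Cn(n\eps)^{-\gamma}(r/\eps)^k\,\E\{A^{2\gamma+3k}\vol(\cZ);A<\infty\}.
\end{equation}

It remains to bound the expectation. If $\mathcal K\supset\mathbb B$ is a convex body and $\|v\|\le1$, then $\vol(\mathcal K+[-\ell,\ell]v)$ is affine in $\ell\ge0$. At $\ell=1$ it is at most $\vol(2\mathcal K)$, so in general it is at most $(1+2^k\ell)\vol(\mathcal K)$. Adding the segments one at a time gives $\vol(\cZ)\le C\prod(1+2^ks/\tau_j)$. For $1<p<\gamma$, independence and (\ref{tails}) give
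\[
\E\{\vol(\cZ)^p\}\le C(1+Cs^\gamma)^n\le C .
\]
By H\"older's inequality, the random variable in (\ref{union}) is bounded in $L^{p'}$ for some $p'>1$. This proves the upper bound.

\emph{(2) The lower bound.} For a constant $A_*$, let $\mathcal H_I$ be the event that $A_I\le A_*$ and $\tau_j>s/A_*$ for all $j\in\bs_1\setminus I$. It depends only on the subjects outside $I$. By R1, we can fix $A_*$ so that $P(\mathcal H_I)\ge9/10$.

Suppose that $\Omega_n\cap\mathcal H_I$ holds, and that the subjects in $I$ are treated and have $\tau_j\le s/A_*$. Then $I\subset\cE$, and by (\ref{ext}) the other members of $\cE$ have total weight at most $A_*^3/s$. So (\ref{reg}) gives
\begin{equation}\label{rest}
\Big\|\frac1n\sum_{\bs_1\setminus I}W_j\hat h_j-\E h\Big\|\le Cr ,
\end{equation}
and the same holds with $1/\hat\tau_j$ in place of $W_j$. Suppose further that the residuals $Y_j-\mu$, $j\in I$, have a common sign and size at least $\eps_0$. For $\eps\le\eps_0/4$ we then have
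\begin{equation}\label{big}
W_I\ge8n\eps/\eps_0\quad\Longrightarrow\quad|\SEL-\mu|\ge\frac{\eps_0W_I}{W_I+2n}-Cr\ge2\eps-Cr .
\end{equation}

Take $I=\{1\}$ and, for a small constant $\delta$, require
\[
T_1=1,\qquad\tau_1\le\delta/(n\eps),\qquad\|u_1\|\le\delta r/\eps,\qquad|Y_1-\mu|\ge\eps_0 .
\]
Then $\tau_1\le s/A_*$. On $\Omega_n\cap\mathcal H_{\{1\}}$, Lemma \ref{key}(i) gives
\[
\frac1{W_1}\le2\tau_1+A_*s(\|u_1\|+A_*r)\le\frac{2\delta+A_*\delta+A_*^2\eps}{n\eps}.
\]
If $\delta$ and $\eps_1$ are small, (\ref{big}) applies, and the error exceeds $\eps$ once $\eps/r$ is large. By C2 and independence, this configuration has probability at least $c(n\eps)^{-\gamma}(r/\eps)^k$, less a negligible term. The configurations for different choices of subject are disjoint, since the chosen subject is the only treated one with $\tau_j\le s/A_*$. Summing over the $n$ choices completes the proof.
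\end{proof}

\subsection{Proof of Theorem \ref{exact}}

\begin{proof}
Both sides vanish for $\eps\ge1$, so fix $\eps<1$ and put $\psi_n=n^{1-\gamma-k/2}$. Let $\mathcal P_j(K)$ be the event that $T_j=1$, $n\tau_j\le K$, $\sqrt n\,u_j\in[-K,K]^k$, and every other treated subject has a score above $s\log n$. For fixed $K$ these events are disjoint.

If (\ref{target}) holds and $\mathcal P_1(K)$ fails, then either $A^3\ge c\eps K$ or another treated subject has a score of at most $s\log n$. This alternative does not involve subject 1. Since $\gamma>2$, its probability tends to zero as $n\to\infty$ and then $K\to\infty$. We insert its indicator in (\ref{union}) and use the $L^{p'}$ bound. It follows that it suffices to find the limit of
\[
n\psi_n^{-1}P\{|\SEL-\mu|>\eps,\ \mathcal P_1(K)\}
\]
as $n\to\infty$ and then $K\to\infty$.

Put $z=n\tau_1$, $v=\sqrt n\,u_1$ and $y=Y_1$. Restrict their law to $T_1=1$, $z\le K$ and $v\in[-K,K]^k$, and multiply it by $n/\psi_n$. By assumption, the result converges weakly to the restriction of $\gamma z^{\gamma-1}dz\,dv\,\nu(dy)$. The following statements are conditional on subject 1 and uniform over this range.

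With probability tending to one, the other treated subjects have scores above $s\log n$. Lemma \ref{key} gives $\hat\lambda=O_p(n^{-1/2})$, so $\hat\lambda^\top\hat u_j/\tau_j=o_p(1)$ uniformly over $\bs_1\setminus\{1\}$. Since $\E(1/\tau)<\infty$,
\[
Z_n=n^{-1/2}\sum_{\bs_1\setminus\{1\}}\frac{\hat u_j}{\tau_j}
=n^{-1/2}\sum_{j\ne1}\Big(\frac{T_j}{\tau_j}-1\Big)u_j+o_p(1)
\]
converges in law to $Z$, jointly with $n^{-1/2}\sum_{\bs}u_j$. Also $n^{-1}\sum_{\bs_1\setminus\{1\}}\hat u_j\hat u_j^\top/\tau_j^2\to\Sigma$ in probability. Put $w=W_1/n$ and $\hat v=\sqrt n\,\hat u_1=v-n^{-1/2}\sum_{\bs}u_j$. Expanding the constraint in (\ref{W}) gives
\[
w\hat v+Z_n=\Sigma\sqrt n\,\hat\lambda+o_p(1).
\]
In particular $w\hat v=O_p(1)$. The definition of $W_1$ reads $1=zw+w\hat v^\top\sqrt n\,\hat\lambda$. Hence
\[
zw+w\hat v^\top\Sigma^{-1}(Z_n+w\hat v)=1+o_p(1),\qquad
\SEL-\mu=\frac w{1+w}(y-\mu)+o_p(1).
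\]

Almost everywhere, the limiting equation has a unique positive root $w$, which is continuous in the coefficients. In the limit, the error exceeds $\eps$ exactly when $|y-\mu|>\eps$ and $w>w_0=\eps/(|y-\mu|-\eps)$. The last inequality is equivalent to
\[
zw_0<1-w_0\hat v^\top\Sigma^{-1}(Z+w_0\hat v).
\]
Equality has measure zero, so the continuous mapping theorem applies. Let $K\to\infty$. The translation from $v$ to $\hat v$ preserves Lebesgue measure, and integration over $z$ and $b=w_0\hat v$ gives
\[
w_0^{-\gamma-k}\int_{\mathbb R^k}\{1-b^\top\Sigma^{-1}(Z+b)\}_+^\gamma\,db .
\]
The expression in braces is $R^2-\|\Sigma^{-1/2}(b+Z/2)\|^2$, where $R^2=1+Z^\top\Sigma^{-1}Z/4$. The integral therefore equals
\[
(\det\Sigma)^{1/2}R^{2\gamma+k}\,\pi^{k/2}\,\Gamma(\gamma+1)/\Gamma(\gamma+1+k/2).
\]
Integrating over $Z$ and $y$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{cat}}

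\begin{proof}
Let $f_0,\dots,f_k$ be the proportions of the cells in $\bs$. Suppose that $\Omega_n$ holds, $\Delta>\eps$ and $A_I\le c_3\eps/r$, for a small $c_3\le c_2$. By Lemma \ref{key}(i), every $f_l\ge c$. By (\ref{ext}), the weight of $\cE$ in cell $l$ is within $CA_I/s$ of $f_lW_\cE$. By (\ref{imp}), it is thus at least $cn\eps$. The second bound in (\ref{ext}) now shows that every cell contains a treated subject with
\begin{equation}\label{cell}
\tau_j\le CA_I/(n\eps).
\end{equation}

As before, we may assume that $A_\emptyset\le c_3\eps/r$ and that all the $A_I$ are finite. Let $I$ consist of one treated subject with the smallest score from each cell. Its members satisfy (\ref{cell}). This was just shown if $A_I\le c_3\eps/r$, and otherwise it follows from the case $I=\emptyset$, because $A_I\ge A_\emptyset$. A union bound over the possible sets $I$, with R1 and independence, bounds the probability by
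\[
Cn^{k+1}(n\eps)^{-\gamma(k+1)}\E\{A_I^{\gamma(k+1)};A_I<\infty\}.
\]
This proves the upper bound.

For the lower bound, take $I=\{j_0,\dots,j_k\}$. Require subject $j_l$ to be treated, to lie in cell $l$, and to have $\tau_{j_l}\le\delta/(n\eps)$ and $Y_{j_l}\ge\mu+\eps_0$. Then $\sum_lf_l\hat u_{j_l}=0$. On $\Omega_n\cap\mathcal H_I$ it follows that
\[
\sum_lf_l/W_{j_l}=\sum_lf_l\hat\tau_{j_l}\le2\delta/(n\eps).
\]
Thus $W_I\ge n\eps/(2\delta)$, and (\ref{big}) applies for small $\delta$. The $n(n-1)\cdots(n-k)$ ordered choices give disjoint events, each with probability at least $c(n\eps)^{-\gamma(k+1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{pel}}

\begin{proof}
By C1 and C2, there is $\delta_1>0$ such that, for every $\delta\le1$, the event
\[
T_1=1,\qquad\delta_1/n<\tau_1\le1/n,\qquad\|u_1\|\le\delta,\qquad|Y_1-\mu|\ge\eps_0
\]
has probability at least $c\delta^kn^{-\gamma}$. Intersect it with $\Omega_n\cap\mathcal H_{\{1\}}$. Also require the smallest eigenvalue of $n^{-1}\sum_{\bs_1\setminus\{1\}}u_ju_j^\top$ to be at least a small constant. By R2, this requirement holds with probability tending to one.

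Put $d_j=1/\hat\tau_j\ge1$, so that $n/2\le d_1\le2n/\delta_1$. By (\ref{rest}) with the weights $d_j$, the H\'ajek estimator has error at least $\eps_0/3-o(1)$, and $\|n^{-1}\sum_{\bs_1}d_j\hat u_j\|\le2\delta/\delta_1+o(1)$. The PEL solution exists by Lemma \ref{key}(i) and has the form
\[
\tilde p_j=\frac{d_j/\sum_{\bs_1}d_l}{1+\tilde\lambda^\top\hat u_j},\qquad
\sum_{\bs_1}\frac{d_j\hat u_j}{1+\tilde\lambda^\top\hat u_j}=0 .
\]
As in Owen (1990), we multiply the last equation by $\tilde\lambda^\top$ to get
\[
\frac{c\|\tilde\lambda\|^2}{1+2\|\tilde\lambda\|}
\le\frac1n\sum_{\bs_1}\frac{d_j(\tilde\lambda^\top\hat u_j)^2}{1+\tilde\lambda^\top\hat u_j}
=\frac1n\sum_{\bs_1}d_j\tilde\lambda^\top\hat u_j .
\]
For small $\delta$ this gives $\|\tilde\lambda\|\le C\delta+o(1)$. Hence $\PEL$ is within $C\delta+o(1)$ of the H\'ajek estimator. Fix $\delta$ so small that its error exceeds $\eps_0/4$, and sum over the $n$ disjoint choices of subject.
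\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{mom}]
For $\eps\le1$ we have $n^{1-\gamma}\eps^{-\gamma}\le(r/\eps)^{q_0}$, because $q_0\ge\gamma$. The error never exceeds one, so Theorem \ref{main} gives $P(|\SEL-\mu|>tr)\le Ct^{-q_0-k}$ for all $t\ge1$. Moments of order $q<q_0+k$ are therefore bounded. The lower bound at $\eps=\eps_1$ gives $\E|(\SEL-\mu)/r|^q\ge cr^{q_0+k-q}$, which diverges for $q>q_0+k$. The other statements on moment indices follow in the same way from the case $k=0$ and from Theorems \ref{cat} and \ref{pel}.

Let $\gamma<2$ and $k\ge1$. Then $q_0+k>2$, so $\E(\SEL-\mu)^2\le Cr^2$. Theorem \ref{main} at $\eps=Cr$ gives the reverse inequality. Theorem \ref{pel} gives $\E(\PEL-\mu)^2\ge cn^{1-\gamma}$, and the bound on the ratio follows.

Finally, consider two outcome laws that agree except on $\{\tau\le s\}$, where $Y=0$ under one and $Y=1$ under the other. By C2, their means differ by $P(\tau\le s)\ge P(T=1,\tau\le s)/s\ge cr$. By R1, with probability at least $c$ no treated subject has $\tau\le s$, and the data then have the same distribution under both laws. Every estimator has mean squared error at least $cr^2$ under one of them.
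\end{proof}

\begin{proof}[Proof of Corollary \ref{ate}]
Both $(n\eps)^{-\gamma}$ and $r_n$ are nonincreasing in $\gamma$. The upper bound follows by applying Theorem \ref{main} to each arm with $\eps/2$. For the lower bounds, intersect the configurations above with the control-arm versions of $\Omega_n$ and $\mathcal H_{\{1\}}$. The two events $\mathcal H_{\{1\}}$ do not involve subject 1 and hold together with probability at least $4/5$. Since subject 1 is treated, (\ref{rest}) holds for the whole control arm. The control SEL estimator then has error at most $Cr$. The multiplier bound in the proof of Theorem \ref{pel} shows that the control PEL estimator has error $o(1)$, once the same eigenvalue requirement is added. Neither error affects the lower bounds.
\end{proof}

\section*{\normalsize REFERENCES}
{\small
\begin{description}
\item Chen, J. and R. R. Sitter (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statistica Sinica} 9, 385--406.
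\item Chen, S. and J. K. Kim (2014). Population empirical likelihood for nonparametric inference in survey sampling. \emph{Statistica Sinica} 24, 335--355.
\item Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
\item Gabbianelli, G., G. Neu, and M. Papini (2023). Importance-weighted offline learning done right. arXiv:2309.15771.
\item Ghosh, S. and S. Chaudhuri (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.
\item Han, P. (2014). Multiply robust estimation in regression analysis with missing data. \emph{Journal of the American Statistical Association} 109, 1159--1173.
\item Heiler, P. and E. Kazak (2021). Valid inference for treatment effect parameters under irregular identification and many extreme propensity scores. \emph{Journal of Econometrics} 222, 1083--1108.
\item Hill, J. B. and S. Chaudhuri (2024). Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458.
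\item Huang, J., C. Wu, and L. Zeng (2024a). Pseudo-empirical likelihood methods for causal inference. arXiv:2401.06919.
\item Huang, J., C. Wu, and L. Zeng (2024b). Sample empirical likelihood methods for causal inference. arXiv:2403.16283.
\item Kallus, N. and M. Uehara (2019). Intrinsically efficient, stable, and bounded off-policy evaluation for reinforcement learning. arXiv:1906.03735.
\item Karampatziakis, N., J. Langford, and P. Mineiro (2020). Empirical likelihood for contextual bandits. \emph{Advances in Neural Information Processing Systems} 33.
\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\item Kinal, T. W. (1980). The existence of moments of $k$-class estimators. \emph{Econometrica} 48, 241--249.
\item Ma, X. and J. Wang (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association} 115, 1851--1860.
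\item Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Annals of Probability} 7, 745--789.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Annals of Statistics} 18, 90--120.
\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Annals of Statistics} 35, 634--672.
\item Zhao, P. and C. Wu (2019). Some theoretical and practical aspects of empirical likelihood methods for complex surveys. \emph{International Statistical Review} 87, S239--S256.
\end{description}
}

\end{document}
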